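# Similarity Search on Disk: A Sharp Threshold at Approximation Factor Three

Claude

*Autonomous unpublished manuscript*

## Abstract

A disk index for similarity search tries to place the answers to a query in the same block, replicating points if necessary. We ask when this is possible for the $c$-approximate $K$-nearest neighbor problem in Hamming space. We work in the indexability model: a block holds $B$ whole points, the layout may depend arbitrarily on the data, and finding the right blocks is free. For $c=3$ it is known that $n\lceil K/B\rceil$ blocks allow every query to be answered with $\lceil K/B\rceil$ reads. We prove that for every $c<3$ there are $\delta>0$ and $n$-point sets of dimension $O(\log n)$ on which, for all $K,B\le n^\delta$, every layout with $n^{1+\delta}$ blocks needs $K$ reads. The previous lower bound in this model for Hamming space required $c<1+1/(4K)$. We also show, for $K\le\sqrt n$ and $B\le n^{1/2000}$, that $n^s$ blocks leave the cost at $\Omega(K/s)$ reads for some $c=1+\Theta(1/\sqrt s)$. This dependence of $c$ on $s$ is optimal up to a constant.

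## 1 Introduction

Gionis, Indyk and Motwani [8] adapted locality-sensitive hashing (LSH) to external memory. For a fixed radius, their index occupies $O((n/B)^{1+1/c})$ blocks. With constant probability, it finds a $c$-approximate neighbor in $O((n/B)^{1/c})$ reads. Their analysis concerns one neighbor, but their query procedure and experiments ask for $K$ of them. They close by asking how much could be gained from exploiting the structure of the data, or from combining hashing with trees.

One natural hope is that a well-designed index would deliver many of the $K$ answers in each read, with little replication. We determine the approximation factors for which a layout of this kind always exists. Our lower bounds hold in the indexability model of Hellerstein et al. [11], which assumes only that a reported point must be read from a block containing it. They therefore apply to hash tables, trees, graphs and hybrids alike, provided that points are stored whole.

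Goswami, Jacob and Pagh [10] showed that for $c=3$, in any metric, $n\lceil K/B\rceil$ blocks suffice for $\lceil K/B\rceil$ reads. In Hamming space their lower bound applies only when $c<1+1/(4K)$. They asked for one in which $c-1$ is a constant independent of $K$. We prove the following.

- **The threshold is 3** (Theorem 2). For every $c<3$ there is $\delta>0$ such that, for $K,B\le n^\delta$, a layout with $n^{1+\delta}$ blocks can be forced to make $K$ reads. For almost all of our queries, no two acceptable answers share a block.
- **Large blocks do not remove the difficulty** (Theorem 3). Let $c<3$ and $K=B$, and let $n/B$ exceed a constant depending on $c$. A layout with $(n/B)^{1+\delta'}$ blocks can be forced to make $\min\{B,(n/B)^{\delta'}\}$ reads, where $\delta'>0$ depends only on $c$. This has the same form as the upper bound in [8].
- **Every polynomial space bound fails at some constant factor** (Theorem 4). For $K\le\sqrt n$ and $B\le n^{1/2000}$, a layout with $n^s$ blocks can be forced to make $\Omega(K/s)$ reads at $c=1+1/(200\sqrt s)$.

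All points and queries are binary vectors. The lower bounds thus hold for $l_1$ as stated, and for $l_2$ with $\sqrt c$ in place of $c$. They concern the cost of retrieving many answers and say nothing about $K=1$. The exponents $\delta$ and $\delta'$ are small, and we do not determine their best values.

The main difficulty is geometric. We need polynomially more queries than points, and each query must have polynomially many neighbors at some distance $r$. All other points must be almost $3r$ away, and different queries must have almost disjoint neighborhoods. Sparse unit vectors provide such a gap, but with too few queries or too few neighbors. Random points provide the counts, but no gap. We obtain both by hashing subsets of an algebraic code and recording the parity of each bucket.

Section 2 defines the model. Section 3 builds the point configuration, and Section 4 derives the lower bounds. Earlier work is discussed in Section 5 and open questions in Section 6.

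## 2 Preliminaries

We write $H^d$ for $\{0,1\}^d$ with the Hamming distance $d_H$. For a data set $P\subseteq H^d$ and a query $q$, let $r_i(q)$ be the distance from $q$ to its $i$th nearest point of $P$. The approximation factor $c\ge1$ is the quantity $1+\epsilon$ of [8].

**Definition 1 (Admissible point).** *A point $p\in P$ is admissible for $q$ if $d_H(p,q)\le c\,r_K(q)$.*

An answer in the sense of [10] is any set of $K$ admissible points. The definition in [8] is stricter, since it requires the $i$th reported point to be within $c\,r_i(q)$. Our lower bounds use the weaker requirement and so cover both.

**Definition 2 (Layout).** *A layout is a family of subsets of $P$, called blocks, each of size at most $B$. The cost of a query is the least number of blocks whose union contains $K$ admissible points.*

The layout may depend on $P$, $K$, $c$ and the query distribution. We recall the upper bound against which our results should be read.

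**Fact 1 ([10]).** *For $c=3$, every $n$-point set has a layout with $n\lceil K/B\rceil$ blocks in which every query costs at most $\lceil K/B\rceil$.*

**Proof:** With each point $p$, store its $K$ nearest points. Answer $q$ from the list of its nearest point $p$. At least $i$ data points lie within $r_1(q)+r_i(q)$ of $p$. Hence the $i$th entry of the list is within $2r_1(q)+r_i(q)\le3r_i(q)$ of $q$. □

## 3 The Construction

This section proves the following geometric statement.

**Theorem 1.** *For every $c\in[1,3)$ there are constants $\beta\in(0,1)$ and $\Gamma\ge1$, and an unbounded sequence of dimensions with $d_m\le d_{m+1}\le\Gamma d_m$, such that the following holds. For each $d=d_m$ there are nonempty sets $P_0,Q_0\subseteq H^d$ of equal size, and integers $r\in[\beta d,d]$ and $M\ge2^{\beta d}$, satisfying:*

**G1** *Each $q\in Q_0$ is at distance exactly $r$ from $M$ points of $P_0$, and at distance greater than $cr$ from all the others.*

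**G2** *For distinct $p,p'\in P_0$, at most two members of $Q_0$ are at distance $r$ from both.*

### 3.1 Parity Vectors of Hash Tables

Let $\mathbb F$ be the field with $2^b$ elements. Powers of a word in $\mathbb F^D$ are taken coordinatewise. We start from the following codes, which are constructed in Section 3.3.

**Fact 2.** *For every $b\ge3$ there are $\mathbb F$-linear codes $C_m\subseteq\mathbb F^{D_m}$, for $m\ge1$, such that:*

1. *$D_m\to\infty$ and $D_m\le D_{m+1}\le2^{b^2}D_m$;*
2. *$\dim C_m\ge2^{-b^2}D_m$;*
3. *for every integer $a\ge1$, any finite sum of $a$th powers of codewords is either the zero word or has at most $4ab\,2^{-b}D_m$ zero coordinates.*

Put $\epsilon=3-c$. Choose first $k\ge3$ and then $b\ge3$ so that

$$
\xi:=(3/4)^{\lfloor k/3\rfloor}\le\frac{\epsilon}{12},
\qquad
\eta:=4kb\,2^{-b/k}\le\frac{\epsilon}{12}.
$$

This is possible with $k=O(\log(4/\epsilon))$ and $b=O(k^2)$. It ensures that $\eta\le1/6$ and $3(1-\xi)(1-\eta)>c$.

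Fix $m$, and write $C=C_m$ and $D=D_m$. A *form* will mean an $\mathbb F_2$-linear map $\mathbb F\to\mathbb F_2$. For each position $i\in\{1,\dots,D\}$ and each $k$-tuple of forms $L=(\ell_1,\dots,\ell_k)$, we create a hash table that sends $f\in C$ to the bucket $L(f_i)\in\mathbb F_2^k$. There are $r=2^{bk}D$ tables and $d=2^kr$ buckets altogether.

For $A\subseteq C$, define the *parity vector* $v(A)\in H^d$ as follows. Insert all members of $A$ into all tables, and record for each bucket whether its load is odd. Then

$$
v(A\,\triangle\,A')=v(A)+v(A')\pmod 2.
$$

A singleton occupies one bucket in each table, so $v(\{f\})$ has weight $r$. The data points and queries are

$$
P_0=\{v(A):|A|\text{ even}\},\qquad Q_0=\{v(A):|A|\text{ odd}\}.
$$

Thus $P_0$ is a linear subspace, and $Q_0$ is a coset of it.

### 3.2 Analysis of the Parity Vectors

We will show that an odd set either has the parity vector of a singleton, or produces on average more than $c$ odd buckets per table. We first examine one position of the code.

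Let $X$ be a multiset of elements of $\mathbb F$, of odd size. Let $z$ be its sum, and let $Y$ be $X$ with one more copy of $z$. Call $X$ *point-like* if

$$
\sum_{y\in Y}\ell_1(y)\cdots\ell_j(y)=0 \tag{1}
$$

for all $j\le k$ and all forms $\ell_1,\dots,\ell_j$. Equation (1) always holds for $j=0$ and $j=1$. Let $N_L(X)$ be the number of buckets that receive an odd number of elements of $X$ under $L$.

**Fact 3.** *If $X$ is point-like, then for every $L$ the only odd bucket is $L(z)$. Otherwise, the average of $N_L(X)$ over all $L$ is at least $3(1-\xi)$.*

**Proof:** The indicator function of a bucket $(t_1,\dots,t_k)$ is $\prod_h(\ell_h+t_h+1)$. If $X$ is point-like, expanding this product shows that every bucket receives an even number of elements of $Y$. This proves the first claim.

Otherwise, let $j$ be the least integer for which the left side of (1) is not identically zero, and denote that expression by $\omega(\ell_1,\dots,\ell_j)$. We have $2\le j\le k$. The function $\omega$ is symmetric and multilinear. It vanishes when two arguments coincide, because $\ell^2=\ell$ and $j$ is minimal.

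Any nonzero function with these properties equals 1 on uniformly random arguments with probability at least

$$
\prod_{h=1}^j(1-2^{-h})>\tfrac14. \tag{2}
$$

To see this, choose $\lambda_1,\dots,\lambda_j$ with $\omega(\lambda_1,\dots,\lambda_j)=1$. For every nontrivial linear combination $\ell$ of these forms, $\omega(\ell,\cdot,\dots,\cdot)$ is nonzero. The forms $\ell$ for which it is zero therefore make up a subspace of codimension at least $j$. Induction on $j$ gives (2).

Suppose that $\omega$ equals 1 on some $j$ of the components of $L$. These components divide $\mathbb F$ into $2^j$ cells. Expanding the indicator of a cell as above shows that each cell contains an odd number of elements of $Y$. Hence $2^j-1$ cells contain an odd number of elements of $X$. Each cell is a union of buckets, so $N_L(X)\ge2^j-1$.

If $j\ge4$, then (2) gives an average of at least $15/4$. If $j\in\{2,3\}$, apply (2) to $\lfloor k/3\rfloor$ disjoint groups of components of $L$. With probability at least $1-\xi$, some group gives $N_L(X)\ge3$. □

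Next we show that a set of codewords cannot be point-like at many positions without being point-like at all of them. Call an exponent *short* if it has the form

$$
a=2^{i_1}+\dots+2^{i_j},\qquad 1\le j\le k,\quad 0\le i_h<b,
$$

with repetitions allowed. The forms and the maps $y\mapsto y^{2^i}$ have the same $\mathbb F$-span, namely all $\mathbb F_2$-linear maps $\mathbb F\to\mathbb F$. The same is then true of their $j$-fold products. Consequently,

$$
X\text{ is point-like}\iff \sum_{y\in Y}y^a=0\ \text{ for every short }a. \tag{3}
$$

**Fact 4.** *For a short exponent $a$, any finite sum of $a$th powers of codewords is either the zero word or has at most $\eta D$ zero coordinates.*

**Proof:** Squaring the sum preserves its set of zeros and increases every $i_h$ by one modulo $b$. The at most $k$ residues $i_h$ leave a cyclic gap of length at least $b/k$. After repeated squaring, we may therefore assume that every $i_h\le b-b/k$. Then $a\le k2^{b-b/k}$, and Fact 2 applies. □

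**Proof of Theorem 1:** Let $A\subseteq C$ have odd size, and put $f^*=\sum_{f\in A}f\in C$. Let $X_i$ be the multiset $(f_i)_{f\in A}$, whose sum is $f_i^*$.

If every $X_i$ is point-like, Fact 3 gives $v(A)=v(\{f^*\})$. Otherwise, by (3), there is a short exponent $a$ for which the word

$$
(f^*)^a+\sum_{f\in A}f^a
$$

is nonzero. By Fact 4 it is nonzero in at least $(1-\eta)D$ positions. By (3), $X_i$ is not point-like at any of them. Fact 3 now shows that $v(A)$ has weight at least $3(1-\xi)(1-\eta)r>cr$. Thus every member of $Q_0$ either is the vector of a singleton or has weight greater than $cr$.

We also claim that

$$
v(A)\ne0\quad\text{whenever }1\le|A|\le4. \tag{4}
$$

By Fact 4 with $a=1$, distinct codewords agree in at most $\eta D$ positions. Fix $f\in A$. Since $3\eta<1$, at some position $f$ differs from all the other members of $A$. Three forms suffice to separate its symbol from theirs. Hence $f$ is alone in its bucket in some table, proving (4).

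By (4), the $M=|C|$ singleton vectors are distinct. For $q\in Q_0$, the map $p\mapsto p+q$ is a bijection from $P_0$ to $Q_0$. This proves G1.

If $q$ is at distance $r$ from distinct points $p,p'$, then

$$
q=p+v(\{f\})=p'+v(\{f'\})
$$

for some $f\ne f'$. Thus $v(\{f,f'\})=p+p'$. By (4), this equation determines the unordered pair $\{f,f'\}$, which proves G2.

Finally, $\log_2M\ge b2^{-b^2}D$ and $d=2^{bk+k}D=2^kr$. We may take $\beta=b\,2^{-b^2-bk-k}$ and $\Gamma=2^{b^2}$. □

### 3.3 The Codes

We now prove Fact 2. The codewords are obtained by evaluating products of reciprocals of torsion points of a Drinfeld module of rank $b$. No results about Drinfeld modules are needed.

**The roots.** Let $\Omega$ be the algebraic closure of $\mathbb F$, and let $g$ be an indeterminate. Put

$$
\kappa=2^{b-1},\qquad \theta=\frac1{\kappa-1},\qquad
\phi(x)=x+gx^\kappa+x^{2\kappa}.
$$

The $m$-fold composite $\phi^m$ is an additive monic polynomial over $\Omega[g]$, of degree $2^{bm}$ and derivative 1. By Hensel's lemma, its roots all lie in $\Omega[[g]]$ and have distinct constant terms. Let $V_m$ be the group of roots, with $V_0=\{0\}$. Every nonzero root is a unit of $\Omega[[g]]$.

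Letting $T$ act as $\phi$ makes $V_m$ a module over $\Lambda=\mathbb F_2[T]/(T^m)$. Over $\mathbb F_2$, the module has dimension $bm$ and the kernel $V_1$ of $T$ has dimension $b$. Hence $V_m$ is free of rank $b$, and $TV_m=V_{m-1}$. Fix a $\Lambda$-basis $v_1,\dots,v_b$.

Let $G$ be the Galois group of $F_m=\Omega(g)(V_m)$ over $\Omega(g)$, and set $D_m=|G|$. This group acts faithfully and $\Lambda$-linearly on $V_m$. Let $W_j$ be the $\Omega$-span of all products of $j$ reciprocals of nonzero elements of $V_m$. It is stable under $G$ and contained in $\Omega[[g]]$. Writing $w(0)$ for the constant term of $w$, define

$$
\operatorname{ev}(w)=\big((\gamma w)(0)\big)_{\gamma\in G},
\qquad
C_m=\operatorname{ev}(W_b)\cap\mathbb F^G.
$$

The map $\operatorname{ev}$ is $\Omega$-linear and respects products.

Extend the degree function of $\Omega(g)$ to its algebraic closure, so that $-\deg$ is a valuation. If $x\ne0$ and $\deg x<-\theta$, then $x$ is the unique term of largest degree in $\phi(x)$. In that case $\deg\phi(x)=\deg x$, and no iterate of $\phi$ annihilates $x$. Therefore

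$$
\deg(1/v)\le\theta\qquad\text{for all nonzero }v\in V_m. \tag{5}
$$

**The length.** An automorphism of $F_{m+1}$ over $F_m$ fixes $TV_{m+1}$ pointwise. It therefore moves each of the $b$ basis vectors of $V_{m+1}$ by an element of $V_1$. This gives $D_m\le D_{m+1}\le2^{b^2}D_m$.

The Newton polygon of $\phi$ gives a root $x_1$ of degree $1/\kappa$. If $-\theta<\deg y<2$, the Newton polygon of $\phi(x)+y$ gives a root of degree $(\deg y-1)/\kappa$. Indeed, at that degree the terms $y$ and $gx^\kappa$ tie and strictly dominate the other two. Inductively, we obtain $x_m\in V_m$ with

$$
\deg x_m+\theta=(1/\kappa+\theta)\,\kappa^{1-m}.
$$

These are infinitely many distinct degrees in a bounded interval. A finite extension of $\Omega(g)$ has a discrete value group, so it cannot contain all the $x_m$. Hence $D_m\to\infty$.

**The zeros.** The polynomial $\phi^m(x)/x$ has constant term 1, so every reciprocal $1/v$ is integral over $\Omega[g]$. For nonzero $w\in W_j$, the norm $\prod_{\gamma\in G}\gamma w$ is therefore a nonzero polynomial in $g$. By (5), its degree is at most $j\theta D_m$. Each zero coordinate of $\operatorname{ev}(w)$ contributes a factor $g$ to the norm. Thus there are at most $j\theta D_m$ zero coordinates.

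A sum of $a$th powers of codewords lies in $\operatorname{ev}(W_{ab})$. Since $\theta\le4\cdot2^{-b}$, part 3 follows.

**The dimension.** Let $U$ be the group of $\Lambda$-linear automorphisms of $V_m$ that are the identity modulo $TV_m$. The map $u\mapsto(uv_1,\dots,uv_b)$ is a bijection from $U$ onto $\prod_i(v_i+V_{m-1})$, so $U$ is a 2-group. It is the kernel of reduction to $GL_b(\mathbb F_2)$, so $|G\cap U|\ge2^{-b^2}D_m$.

For $u\in U$, put $w_u=\prod_{i=1}^b(uv_i)^{-1}\in W_b$. Taking the logarithmic derivative of $\phi^{m-1}(x)=\prod_{y\in V_{m-1}}(x+y)$ gives

$$
\sum_{u\in U}w_u
=\prod_{i=1}^b\ \sum_{y\in V_{m-1}}\frac1{v_i+y}
=\prod_{i=1}^b\frac1{\phi^{m-1}(v_i)}.
$$

Each denominator on the right is a nonzero element of $V_1$, so the product has a nonzero constant term.

It follows that the element $\zeta=\sum_uw_u(0)\,u$ of the group algebra $\Omega[U]$ has a nonzero coefficient sum. The augmentation ideal of a finite 2-group in characteristic 2 is nilpotent, so $\zeta$ is invertible. The elements

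$$
\gamma^{-1}\zeta=\sum_{u\in U}w_{\gamma u}(0)\,u,
\qquad \gamma\in G\cap U,
$$

are therefore linearly independent. Since $w_{\gamma u}=\gamma w_u$, the coefficient $w_{\gamma u}(0)$ is the $\gamma$-coordinate of $\operatorname{ev}(w_u)$. We conclude that

$$
\dim_\Omega\operatorname{ev}(W_b)\ge|G\cap U|\ge2^{-b^2}D_m.
$$

It remains to descend to $\mathbb F$. Setting $g=0$ in $\phi$ gives $v(0)^{2^b}=((1+T)v)(0)$ for $v\in V_m$. The map $1+T$ permutes the nonzero roots and commutes with $G$. Hence the coordinatewise $2^b$th power permutes the words $\operatorname{ev}(1/v)$, and maps $\operatorname{ev}(W_b)$ onto itself. By uniqueness, it fixes the reduced row echelon basis of that space. This basis thus lies in $\mathbb F^G$, which proves part 2 and completes the proof of Fact 2. □

## 4 Lower Bounds

### 4.1 Factors Below Three

The configuration of Theorem 1 has equally many points and queries. We thin out the points, so that the queries outnumber them polynomially.

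**Fact 5.** *For every $c\in[1,3)$ there is $\delta\in(0,1)$ with the following property. For all sufficiently large $n$, a cube of dimension $O(\log n)$ contains a set $P$ of $n$ points and a set $Q$ of at least $n^{1+4\delta}$ queries such that, for some $r=\Omega_c(\log n)$:*

1. *each query has at least $n^\delta$ points at distance exactly $r$, called its neighbors, and all other points are farther than $cr$;*
2. *two distinct points are both neighbors of at most two queries.*

**Proof:** Use Theorem 1 with the largest $d=d_m\le\log_2n$. Then $d>(\log_2n)/\Gamma$. Setting $\delta=\beta/(6\Gamma)$, we have $M\ge n^{6\delta}$. Put $K_0=\lceil n^\delta\rceil$.

Keep each point of $P_0$ independently with probability $8K_0/M$, obtaining $P_1$. By Chebyshev's inequality, a given query retains fewer than $K_0$ neighbors with probability at most $8/49<1/6$. Let $Q_1$ be the set of queries that retain at least $K_0$. Two applications of Markov's inequality show that, with probability at least $1-\frac13-\frac12$,

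$$
|Q_1|\ge\frac{|Q_0|}2
\quad\text{and}\quad
|P_1|\le\frac{16K_0|P_0|}{M}.
$$

Fix such an outcome. Then $|Q_1|/|P_1|\ge n^{5\delta}/64$, and $1\le|P_1|\le2^d\le n$.

By the greedy (Gilbert–Varshamov) construction, there are $n$ binary tags of length $O(\log n)$ at pairwise distances greater than $3\log_2n\ge3r$. Make $\lfloor n/|P_1|\rfloor$ copies of $(P_1,Q_1)$, appending a different tag to each copy. Bring the number of points up to $n$ by adding single points with unused tags. Properties 1 and 2 are inherited from G1 and G2. The number of queries is at least $n^{1+5\delta}/128$, which exceeds $n^{1+4\delta}$ for large $n$. □

**Theorem 2.** *For every $c\in[1,3)$ there is $\delta>0$ such that, for all sufficiently large $n$, there are an $n$-point set $P$ and a query set $Q$ of dimension $O(\log n)$ with the following property. Let $K,B\le n^\delta$, and take any layout with at most $n^{1+\delta}$ blocks. For all but an $n^{-\delta}$ fraction of $Q$, no block contains two admissible points. Each of these queries costs at least $K$.*

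**Proof:** Take the sets of Fact 5. Since $K\le n^\delta$, we have $r_K(q)=r$, and the admissible points for $q$ are exactly its neighbors. By property 2, a block contains two neighbors of at most $2\binom B2\le B^2$ queries. All the blocks together account for at most $n^{1+3\delta}\le n^{-\delta}|Q|$ queries. □

For $c=3$, Fact 1 achieves cost $\lceil K/B\rceil$ within the same space budget. The threshold is therefore exact.

**Remark 1.** The query set does not depend on the layout, so by averaging the bound also applies to randomized indexes. Accepting partial answers does not help: on the queries in Theorem 2, any $l$ reads yield at most $l$ admissible points. The proof gives $\delta=2^{-O(\log^4(4/(3-c)))}$.

### 4.2 Large Blocks

We next remove the restriction on $B$, in the case where the answer would fill one block.

**Theorem 3.** *For every $c\in[1,3)$ there are $\delta'>0$ and $N_0$ such that the following holds. Let $K=B$ and $N=n/B\ge N_0$. There is an $n$-point set of dimension $O_c(\log n)$ on which every layout with at most $N^{1+\delta'}$ blocks has a query of cost at least $\min\{B,N^{\delta'}\}$.*

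**Proof:** Let $c'=(c+3)/2$, take $\delta$ from Fact 5 for $c'$, and put $\delta'=\delta/2$. If $B\le N^\delta$, Theorem 2 for the factor $c'$ gives the claim.

Otherwise, put $w=\lceil B/N^\delta\rceil$ and $n'=\lceil n/w\rceil$. Then $w\le2B/N^\delta$. For large $N$, we have $n'\ge2N$ and $(n')^\delta\ge N^\delta+1$.

Apply Fact 5 with $n'$ and $c'$, and call the resulting points *sites*. Repeat every coordinate $\lambda$ times and append $\sigma=\lceil\log_2w\rceil$ coordinates, where

$$
\lambda=\left\lceil\frac{c\sigma}{(c'-c)r}\right\rceil.
$$

Replace each site by $w$ points that differ only in the appended coordinates. Give the queries zeros there. Finally, delete fewer than $w$ points so that exactly $n$ remain. Since $r=\Omega_c(\log n')$, the dimension is $O_c(\log n)$.

Each query has at least $wN^\delta\ge K$ points within distance $\lambda r+\sigma$. Points from sites that are not its neighbors are at distance greater than $c'\lambda r\ge c(\lambda r+\sigma)$, so they are not admissible.

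Suppose that a block holds $x\ge2w$ admissible points for $q$. Among them are at least $x(x-w)\ge2w^2$ ordered pairs from different sites. Each such pair is admissible for at most two queries. A given block can therefore do this for at most $B^2/w^2\le N^{2\delta}$ queries.

The whole layout does it for at most $N^{1+3\delta}$ queries, whereas $|Q|\ge N^{1+4\delta}$. Any remaining query costs at least $B/(2w)\ge N^\delta/4$, which is at least $N^{\delta'}$ for large $N$. □

### 4.3 Factors Close to One

When $c$ is close to 1, random data yields a much larger space exponent.

**Theorem 4.** *Fix an integer $s\ge1$, and let $c=1+1/(200\sqrt s)$. For all sufficiently large $n$ there is an $n$-point set in $H^d$, with $d=O(s\log n)$, having the following property. If $K\le\sqrt n$ and $B\le n^{1/2000}$, then in every layout with at most $n^s$ blocks, all but an $n^{-1/2}$ fraction of the queries in $H^d$ cost at least $K/(2000s)$.*

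**Proof:** Identify the cube with $\{-1,1\}^d$, so that $d_H(p,q)=(d-\langle p,q\rangle)/2$. Put

$$
t=2000s,\qquad d=\lceil t\ln n\rceil,\qquad \tau=\tfrac12\sqrt{d\ln n}.
$$

Choose $n$ independent uniform points. With probability $1-o(1)$, they are distinct and have the following two properties.

*(a) Every query $q$ has at least $\sqrt n$ points $p$ with $\langle p,q\rangle\ge\tau$.*

An attainable inner product $\alpha d$ has probability at least $\exp(-\alpha^2d)/(d+1)$, by the standard entropy estimate for binomial coefficients. Taking the least attainable value that is at least $\tau$ gives probability at least $n^{-1/3}$ for large $n$. By the Chernoff bound, (a) fails for a fixed query with probability at most $\exp(-n^{2/3}/8)$. There are only $2^d=n^{O(s)}$ queries.

*(b) The sum $y$ of any $t$ distinct data points satisfies $\|y\|_2^2\le24td$.*

Take a $1/2$-net of the unit sphere with at most $5^d$ members. Then $\|y\|_2\le2\max_u\langle u,y\rangle$, with the maximum taken over the net. For fixed $u$ and a fixed set of $t$ indices, Hoeffding's inequality gives

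$$
\Pr\big[\langle u,y\rangle>\sqrt{6td}\,\big]\le\exp(-3d).
$$

The union bound applies, since $n^t5^d\le\exp(2.7d)$.

Fix a data set satisfying (a) and (b). For large $n$, we have $c-1\le\tau/(2d)$. By (a), every admissible point is within distance

$$
\frac{c(d-\tau)}2\le\frac{d-\tau/2}{2}
$$

of the query, and so has inner product at least $\tau/2$ with it. For a uniform query $q$, property (b) and Hoeffding's inequality show that $t$ given points are all admissible with probability at most

$$
\Pr[\langle q,y\rangle\ge t\tau/2]
\le\exp\left(-\frac{t^2\tau^2}{192td}\right)
=n^{-t/768}\le n^{-2.6s}.
$$

At most $n^sB^t\le n^{2s}$ sets of $t$ points lie within a block. Hence, with probability at least $1-n^{-1/2}$, every block holds fewer than $t$ admissible points. □

**Remark 2.** Both dependences on $s$ are optimal up to constants. When $B\ge s$, storing every $s$-subset gives cost $\lceil K/s\rceil$, even for exact search. For $c=1+\epsilon$, the layout of [10, Theorem 1.4] has cost $\lceil K/B\rceil$. With the $O(\epsilon^{-2}\log n)$-bit sketches of [12], it uses $n^{O(1/\epsilon^2)}d$ blocks. In particular, no fixed $c>1$ admits a lower bound against all polynomial space bounds at once.

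Taking $s=2$ covers the space used by the hash tables of [8]. Thus, for $c\le1.003$ and the stated ranges of $K$ and $B$, no rearrangement of those tables returns more than a constant number of answers per read in the worst case.

## 5 Previous Work

The closest work is that of Goswami, Jacob and Pagh [10]. Besides the results already quoted, they prove a lower bound for all $c<3$ under $l_\infty$. Their lower bounds use dimension $O(K\log(n/K))$ and apply against every polynomial space bound. Theorem 2 reaches the factor 3 in Hamming space, in logarithmic dimension, with the unavoidable restriction to a fixed polynomial. Bounding the number of queries that one block can serve is the standard method of indexability theory [11].

For a single neighbor, the exponent $1/c$ is optimal for data-independent LSH [14], and data-dependent hashing lowers it to $1/(2c-1)$ [3]. Matching trade-offs are known for a restricted class of hashing schemes [2]. Cell-probe lower bounds [1, 15] do not assume that points are stored whole, but at near-linear space they give at most logarithmically many probes. The exponent $1/\epsilon^2$ appears in [1] for a constant number of probes. Theorem 4 obtains it for a number of reads proportional to $K$.

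Our construction draws on several earlier ideas.

- Recording the parities of hash buckets is the odd sketch of Mitzenmacher, Pagh and Pham [13].
- At one position of the code, our parity vectors encode Reed–Muller syndromes. Fact 3 is an elementary relative of the testing theorem of Bhattacharyya et al. [7]. The connection between such tests and the geometry of Cayley graphs is developed in [5, 9]. Using the Reed–Muller code alone, as in the short code of [5], would give only $2^{(\log n)^\gamma}$ neighbors for some $\gamma<1$.
- Controlling binary products through Frobenius-twisted products in a larger field, as in (3) and Fact 4, follows Randriambololona [16], who treated products of two factors.
- Higher-rank Drinfeld modules in characteristic $T-1$ underlie the towers of Bassa, Beelen, Garcia and Stichtenoth [6]. Section 3.3 works with a family of this kind, but estimates the dimension directly instead of through the genus.
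- Ashikhmin, Barg and Vlăduţ [4] constructed binary codes with exponentially many minimum-weight words. Theorem 1 needs, in addition, a gap of almost a factor of three within a coset.

## 6 Conclusions

For indexes that store whole points, three is exactly the approximation factor at which $K$ Hamming neighbors can always be gathered into few blocks at low storage cost. Below it, for $K$ and $B$ up to a small power of $n$, either the number of blocks grows polynomially beyond $n$ or each answer may need its own read. This remains true with free search and unrestricted knowledge of the data.

Two questions remain. The first is the best space exponent as a function of $c$. We have determined its order of growth as $c\to1$ and shown that it exceeds 1 for every $c<3$, but our estimate near 3 is probably far from tight. The second is how much of the lower bound survives when blocks may hold arbitrary encodings of the data.
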